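# THE SECOND ORDER DIFFERENTIAL EQUATION OF THE FLETCHER–REEVES METHOD: GEODESIC MOTION AND AN AREA LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fletcher–Reeves method, with exact line search and without restarts, in a sublevel region where the objective is smooth and strongly convex. The iteration is exactly a splitting scheme for a second order differential equation. The cosine of the angle between the search direction and the negative gradient changes by at most a bounded factor, and therefore the convergence is linear. As this cosine tends to zero (jamming), the iterates follow geodesics of the level surfaces. In this limit we determine the whole convergence curve for two variables. In every dimension, for a specified random choice of the initial data, we prove an area law and a lower bound with a sharp constant for the number of iterations. On a smooth norm with positively curved unit sphere, the method jams by itself unless it stops at the first step.

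## 1. Preliminaries

Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, be a function to be minimized, and write $g=f'(x)$, $g_k=f'(x_k)$, $f_k=f(x_k)$. The method of Fletcher and Reeves [4] is

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=-g_{k+1}+\beta_kp_k,\qquad \beta_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}.\tag{1}$$

Throughout, $\alpha_k$ gives the first local minimum along the ray, and there are no restarts. The *standard start* is $p_0=-g_0$.

Hajba [7] modeled (1) by systems such as

$$\dot x=\alpha p,\qquad \dot p=-f'(x)+\beta p\tag{2}$$

with prescribed functions $\alpha(t),\beta(t)$. This omits the rules for $\alpha_k$ and $\beta_k$, which distinguish (1) from other momentum methods. We keep these rules and ask which equation the algorithm itself follows. Up to a change of time, the answer is

$$\frac{d^2x}{ds^2}+\frac{\langle f''(x)\frac{dx}{ds},\frac{dx}{ds}\rangle}{\|f'(x)\|^2}\,f'(x)=0.\tag{3}$$

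It describes a free particle confined to a shrinking level surface of $f$.

Let $\varepsilon_k$ be the cosine of the angle between $p_k$ and $-g_k$. The method is called *jammed* when $\varepsilon_k$ is small. Its steps are then short, and this is the regime in which (3) approximates it.

Zoutendijk [13] proved the global convergence of (1). Powell [11] discovered jamming and showed that the angle stays constant on the function $\|x\|^2$ of two variables. Gilbert and Nocedal [5] observed long jams numerically in higher dimension. Conjugate gradients on quadratics with a nonstandard start are treated in [10]. Das Gupta, Freund, Sun and Taylor [3] gave the first non-asymptotic bound for (1) on strongly convex functions with Lipschitz gradient. Their contraction factor tends to 1 as $k$ grows, whereas Proposition 1 below gives a fixed factor when the Hessian is also Lipschitz continuous. Systems of type (2) with feedback coefficients were designed in [2], and the continuous limit of Nesterov's method was derived in [12].

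Two ideas are borrowed from mechanics. Section 4 uses the classical averaging argument for adiabatic invariants [1]. Section 5 follows the way in which Jarzynski [9] derives an identity for an expectation from Liouville's theorem.

Except in Section 6 we make the following assumption.

**(H)** The set $\Omega$ is a compact convex component of $\{f\le c_0\}$, the function $f$ is $C^\infty$ near $\Omega$, and $\mu I\le f''\le LI$ on $\Omega$ with $\mu>0$. The minimizer in $\Omega$ is $0$, and $f(0)=0<c_0$.

Put $\Sigma_c=\{x\in\Omega:f(x)=c\}$. A *run* is a sequence (1) with $x_0\in\Omega\setminus\{0\}$ and $\langle g_0,p_0\rangle=-\|g_0\|^2$. It stays in $\Omega$ and stops if it reaches $0$. Runs include standard starts in $\Omega$, and also the tails of sequences started elsewhere that have an iterate in $\Omega$.

The notation $a\asymp b$ means $C^{-1}b\le a\le Cb$. Constants may depend on $f$, $\Omega$ and on data declared to be fixed, but not on $k$ or on the run. On $\Omega$ we have

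$$f\asymp\|x\|^2\asymp\|g\|^2,\qquad \mu\|x\|^2\le2f\le\|g\|^2/\mu .$$

As in [13], we use $u_k=p_k/\|g_k\|^2$. Exact line search gives $\langle g_{k+1},u_k\rangle=0$ and $\langle g_k,u_k\rangle=-1$, so

$$u_{k+1}=u_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \|u_{k+1}\|^2=\|u_k\|^2+\frac1{\|g_{k+1}\|^2},\qquad \varepsilon_k=\frac1{\|g_k\|\,\|u_k\|}.\tag{4}$$

On the space of pairs $(x,u)$ define two functions and two vector fields:

$$\sigma=\langle g,u\rangle,\qquad Q=\langle f''(x)u,u\rangle,\qquad X=\Big(\frac uQ,\,0\Big),\qquad Y=\Big(0,\,-\frac g{\|g\|^2}\Big).$$

**Lemma 1.** *Along a run, the flow of $X$ carries $(x_k,u_k)$ to $(x_{k+1},u_k)$ in unit time. If $x_{k+1}\ne0$, the flow of $Y$ carries this point to $(x_{k+1},u_{k+1})$ in unit time. Moreover, $x_{k+1}=x_k+t_ku_k$, where*

$$t_k=\int_{-1}^0\frac{d\sigma}Q,\qquad f_k-f_{k+1}=\int_{-1}^0\frac{|\sigma|\,d\sigma}Q,\tag{5}$$

*the integrals being taken along the first arc.*

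**Proof.** We have $X\sigma=1$ and $Y\sigma=-1$. The flow of $X$ moves $x$ along the search ray and raises the slope $\sigma$ from $-1$ to $0$ in unit time. It therefore ends at the line minimizer. Formulas (5) follow from $\dot x=u/Q$ and $\dot f=\sigma/Q$. The assertion on $Y$ is the first formula of (4). ◇

We call these two arcs the *legs* of step $k$.

## 2. Persistence of the angle

**Proposition 1.** *Assume that*

1. *(H) holds, where in place of $f\in C^\infty$ it suffices that $f''$ is $M$-Lipschitz on $\Omega$;*
2. *$(x_k,p_k)$ is a run.*

*Then, as long as $x_k\neq0$,*

$$\varepsilon_k\asymp\varepsilon_0,\qquad 1-\frac{f_{k+1}}{f_k}\asymp\varepsilon_0^2 .\tag{6}$$

*For the standard start, with $\Lambda=LM\mu^{-5/2}$,*

$$f_{k+1}\le\Big(1-\frac\mu L\,e^{-3\Lambda\sqrt{f_0}}\Big)f_k .$$

**Proof.** Put

$$W_k=2f_k\|u_k\|^2,\qquad V_k=W_k+\langle x_k,u_k\rangle+\frac1{2\mu},\qquad d_k=\sqrt{f_k}-\sqrt{f_{k+1}}.$$

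By (5),

$$\frac{f_k}{LW_k}\le f_k-f_{k+1}\le\frac{f_k}{\mu W_k}.\tag{7}$$

In particular $W_k\ge1/L$. Since

$$|\langle x_k,u_k\rangle|\le\sqrt{W_k/\mu}\le \frac{W_k}2+\frac1{2\mu},$$

we have

$$V_k\ge W_k/2,\qquad V_k\asymp W_k\asymp\varepsilon_k^{-2},\qquad V_k=W_k(1+O(\varepsilon_k)).\tag{8}$$

A direct computation with (4) gives

$$V_{k+1}-V_k=\|u_k\|^2\big[2(f_{k+1}-f_k)+t_k\big]+\frac{2f_{k+1}-\langle g_{k+1},x_{k+1}\rangle}{\|g_{k+1}\|^2}.\tag{9}$$

Both terms are controlled by the error bound of the trapezoidal rule,

$$\big|2(f(y)-f(x))-\langle f'(x)+f'(y),y-x\rangle\big|\le\frac M6\|y-x\|^3 .$$

For the first term take the segment $[x_k,x_{k+1}]$, and use

$$\mu\|x_{k+1}-x_k\|^2\le2(f_k-f_{k+1}),\qquad f_k-f_{k+1}\le\min\big(f_k,\,2\sqrt{f_k}\,d_k\big).$$

Its modulus is then at most $\frac12M\mu^{-3/2}W_kd_k$. For the second term take $[0,x_{k+1}]$. Its modulus is at most $\frac14M\mu^{-5/2}\sqrt{f_{k+1}}$, and $\sqrt{f_{k+1}}\le\sqrt{f_k}\le2LW_kd_k$ by (7). Hence

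$$|V_{k+1}-V_k|\le\Lambda W_kd_k\le2\Lambda V_kd_k.\tag{10}$$

By (7), $W_kd_k\le\sqrt{c_0}/\mu$. Together with $V_{k+1}\ge1/(2L)$, this shows that $V_k\le CV_{k+1}$. Thus (10) implies $|\log(V_{k+1}/V_k)|\le Cd_k$. The $d_k$ telescope, so

$$|\log(V_k/V_j)|\le C\sqrt{f_j}\qquad(k\ge j).\tag{11}$$

Now (6) follows from (7) and (8).

For the standard start, the estimate of the second term of (9), applied at $x_0$, gives $V_0\le e^{\Lambda\sqrt{f_0}}/(2\mu)$. Then (10) gives $W_k\le2V_k\le e^{3\Lambda\sqrt{f_0}}/\mu$, and (7) completes the proof. ◇

**Remark 1.** For a quadratic function $V_k$ is constant. With the standard start this is equivalent to an error formula of Hestenes and Stiefel [8].

Thus a jam that is brought into $\Omega$ never ends. From now on write

$$\varepsilon=\varepsilon_0,\qquad\eta=\varepsilon\log(1/\varepsilon),$$

and suppose that $\varepsilon$ is small. By (6) the run is infinite. By (4)–(6), on the legs of step $k$,

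$$\|x-x_k\|\le C\varepsilon\|x_k\|,\qquad\|u-u_k\|\le C\varepsilon\|u_k\|,\qquad\|x\|\,\|u\|\asymp1/\varepsilon.\tag{12}$$

By (6) and (12) there is also an index $k_1\geq1$ with

$$k_1\varepsilon^3=O(\eta),\qquad f_{k_1}\le\varepsilon^4,\qquad\sum_{k\ge k_1}\|x_{k+1}-x_k\|=O(\varepsilon).\tag{13}$$

## 3. The continuous limit of the algorithm

By Lemma 1, the algorithm is the splitting scheme, with stepsize one, of the field $X+Y$:

$$\dot x=\frac u{\langle f''(x)u,u\rangle},\qquad\dot u=-\frac{f'(x)}{\|f'(x)\|^2}.\tag{14}$$

The change of time $ds=dt/Q$ turns (14) into (3). With $p=\|g\|^2u$, it becomes (2) with the feedback coefficients

$$\alpha=\frac{\|g\|^2}{\langle f''p,p\rangle},\qquad\beta=\frac d{dt}\log\|g\|^2 .$$

**Proposition 2.** *Assume that*

1. *(H) holds, and $c\in(0,c_0)$ and $T>0$ are fixed;*
2. *the run has $f_0=c$, and $\varepsilon$ is sufficiently small.*

*Let $x(t)$ be given by (14) with $x(0)=x_0$ and $u(0)=u_0+g_0/(2\|g_0\|^2)$. Let $\gamma$ be the geodesic of $\Sigma_c$ that leaves $x_0$ along the tangential component of $p_0$ and has speed $1/\langle f''e,e\rangle$, where $e$ is its unit tangent. Then for $0\le k\le T\|u_0\|$*

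$$x_k=x(k)+O(\varepsilon^2),\qquad x_k=\gamma(k/\|u_0\|)+O(\varepsilon).$$

**Proof.** Let $h=1/\|u_0\|\asymp\varepsilon$. The substitution $v=hu$ turns $X,Y$ into $hX,hY$. By Lemma 1, the points

$$z_k=\Big(x_k,\ h\Big(u_k+\frac{g_k}{2\|g_k\|^2}\Big)\Big)$$

satisfy $z_{k+1}=e^{hY/2}e^{hX}e^{hY/2}z_k$, where the exponentials denote flows. This is Strang's splitting, whose local error for smooth fields is $O(h^3)$ [6, Section II.5].

Along $X+Y$, in the variables $(x,v)$, we have

$$\dot\sigma=0,\qquad \dot f=\sigma/Q,\qquad \frac d{dt}\|v\|^2=-2\sigma/\|g\|^2.$$

Hence the compact set $U=\{f=c,\ \sigma=0,\ \|v\|=1\}$ is invariant. On $U$ the vector $v$ is the unit tangent of the path and $\dot v$ is normal to $\Sigma_c$. So the paths in $U$ are geodesics, with the stated speed.

The point $z_0$ is within $O(h)$ of the initial state of $\gamma$ in $U$, and both fields are smooth near $U$. By Gronwall's inequality, the solution through $z_0$ stays within $O(h)$ of that geodesic solution during the time $T$. By its discrete version, the at most $T/h$ local errors produce a total error $O(h^2)$. Undoing the substitution gives both assertions. ◇

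**Remark 2.** In these $O(1/\varepsilon)$ steps the iterates travel a distance of order one, while $f$ decreases only by an amount of order $\varepsilon$. Halving $f$ takes about $\varepsilon^{-2}$ steps, which is beyond the reach of Gronwall's inequality. The next two sections give estimates valid for all $k$.

## 4. The descent in the plane

Let $n=2$, and let $e$ be the unit tangent of $\Sigma_c$. Put

$$P(c)=\oint_{\Sigma_c}d\ell,\qquad G(c)=\oint_{\Sigma_c}\langle f''e,e\rangle\,d\ell,\qquad I_k=\|u_k\|\,P(f_k).$$

Let $P_*,G_*$ be the same integrals for the quadratic $\frac12\langle f''(0)x,x\rangle$ at the level $1$.

**Proposition 3.** *Assume that (H) holds, $n=2$, and $\varepsilon$ is sufficiently small. Then, uniformly for all $k\ge0$,*

$$I_k=I_0\,(1+O(\eta)),\tag{15}$$

$$2I_0^2\int_{f_k}^{f_0}\frac{G(c)}{P(c)^3}\,dc=k\,(1+O(\eta))+O(1/\varepsilon).\tag{16}$$

*In particular, every limit point of $-k^{-1}\log f_k$ equals $\dfrac{P_*^3}{2G_*I_0^2}\,(1+O(\eta))$.*

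**Proof.** Describe a point by its level $c$ and the polar angle $\phi$ of its gradient. Let $a=\|g\|$, and let $r=a/\langle f''e,e\rangle$ be the radius of curvature of $\Sigma_c$. Then

$$P=\int_0^{2\pi}r\,d\phi,\qquad G=\int_0^{2\pi}a\,d\phi,\qquad P'=\int_0^{2\pi}\frac{d\phi}a .$$

The last formula holds because $P$ is the integral of the support function, whose derivative in $c$ is $1/a$. Consequently

$$\chi_1=\int_0^\phi\Big(\frac1a-\frac{P'}P\,r\Big)d\phi,\qquad\chi_2=\int_0^\phi\Big(a-\frac GP\,r\Big)d\phi$$

are periodic in $\phi$.

We need estimates that are uniform as $c\to0$. With $s=\sqrt c$, the function $f(sy)/s^2$ is smooth up to $s=0$ and strongly convex in $y$. By the implicit function theorem, the point of its unit level curve with normal angle $\phi$ is smooth in $(s,\phi)$. Hence $a/s$, $r/s$, $P/s$, $G/s$ and $sP'$ are smooth and positive for $0\le s\le\sqrt{c_0}$. Also $s\chi_1$ and $\chi_2/s$ are smooth there.

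Write $\rho=\|u_k\|$, so that $\rho s\asymp1/\varepsilon$. Let $\Delta$ denote the increment in step $k$, and evaluate all other quantities at $x_k$.

On the legs $|\sigma|\le1$ while $\|g\|\|u\|$ is large, so $\det(g,u)$ never vanishes. After a reflection we may suppose it positive. Then $u_k$ has polar angle $\phi_{k+1}+\pi/2$, and $\langle g_k,u_k\rangle=-1$ means $\sin\Delta\phi=\varepsilon_k$. By (12), $\Delta\phi$ is small. Using also (4) and (5), we get

$$\Delta\phi=\varepsilon_k+O(\varepsilon^3),\qquad\Delta\log\rho=\frac{\varepsilon_k}{2\rho a}(1+O(\varepsilon)),\qquad\Delta f=-\frac{\varepsilon_kr}{2\rho}(1+O(\varepsilon)).\tag{17}$$

In one step $\rho$ and $s$ change by factors $1+O(\varepsilon^2)$. Taylor's formula therefore gives

$$\Delta\log I=\frac{\varepsilon_k}{2\rho}\,\partial_\phi\chi_1+O(\varepsilon^3)=\Delta\Big(\frac{\chi_1}{2\rho}\Big)+O(\varepsilon^3).$$

Since $\chi_1/\rho=O(\varepsilon)$, summation yields $\log(I_k/I_0)=O(\varepsilon+k\varepsilon^3)$. This proves (15) for $k\le k_1$.

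For $k\ge k_1$, formulas (8), (11) and (13) give $W_k/W_{k_1}=1+O(\varepsilon)$. Moreover $I_k^2=W_kP(f_k)^2/(2f_k)$ and $P(c)^2/c=P_*^2+O(\sqrt c)$. Thus (15) holds for all $k$.

Let $S_k=2\int_{f_k}^{f_0}GP^{-3}\,dc$. From (17) and $\rho a\varepsilon_k=1$ we obtain

$$1-I_k^2\,\Delta S=\rho\varepsilon_k\,\partial_\phi\chi_2+O(\varepsilon)=\Delta(\rho\chi_2)+O(\varepsilon).$$

Here $\rho\chi_2=O(1/\varepsilon)$ and $\Delta S>0$. Summing and using (15) gives (16). The last assertion follows because $cG/P^3\to G_*/P_*^3$ as $c\to0$. ◇

**Remark 3.** Small values of $\varepsilon$ do arise from the standard start, since $\|u_k\|^2=\sum_{j\le k}\|g_j\|^{-2}$ records every small gradient met earlier. For example, let $f(\xi_1,\xi_2)=2-\cos\xi_1-\cos\xi_2$ and $c_0=1/2$. Make the standard start at $(\pi,\pi)-\delta v$, where the unit vector $v$ is close to $(1,1)/\sqrt2$ but different from it.

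As $\delta\to0$, the first iterate tends to an interior point $y\neq0$ of $\Omega$, and $\|u_1\|\sim1/\delta$. By Proposition 3 the limit points of $-k^{-1}\log f_k$ are

$$\Big(\frac{2\pi\delta}{P(f(y))}\Big)^2(1+o(1)).$$

To leading order, the final rate is fixed by the initial gradient and by the perimeter of the first level curve reached.

## 5. The area law in arbitrary dimension

For $n\ge3$, no quantity of the form $\|u_k\|F(f_k)$ with $F>0$ is in general asymptotically conserved along all jammed runs. Indeed, let $f=\frac12(\xi_1^2+\xi_2^2+\xi_3^2)+\xi_3^4$. The planes $\xi_3=0$ and $\xi_2=0$ are invariant, so Proposition 3 applies in each of them. But their perimeter functions are not proportional. We show that the law survives in the mean.

A run *crosses* the level $c$ in step $k$ if $f_k\ge c>f_{k+1}$. Let $y$ be the point of $\Sigma_c$ on $[x_k,x_{k+1}]$, and write

$$u_k=w+\sigma\frac{f'(y)}{\|f'(y)\|^2},\qquad w\in T_y\Sigma_c,\quad-1\le\sigma<0 .$$

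We call $(y,w,\sigma)=(y_c,w_c,\sigma_c)$ the *crossing*. Let $\mathcal C_c$ be the set of all triples with $y\in\Sigma_c$, $w\in T_y\Sigma_c$ and $\sigma\in[-1,0)$. We give it the measure

$$d\lambda_c=2|\sigma|\,dA(y)\,dw\,d\sigma,$$

where $dA$ is surface area.

**Lemma 2.** *Assume (H), and fix $b\in(0,c_0)$. There are constants $R_0,C$ such that the following holds for every $c\in(0,b)$.*

1. *Each element of $\mathcal C_b$ with $\|w_b\|\ge R_0$ is the crossing of a run. The map $\Pi_c$ that sends it to the crossing of the level $c$ is injective, and $\sqrt c\,\|w_c\|\asymp\|w_b\|$. Its image contains every element of $\mathcal C_c$ with $\sqrt c\,\|w\|\ge CR_0$.*
2. *Outside null sets of its domain and image, $\Pi_c$ is a local diffeomorphism. Its Jacobian with respect to $\lambda_b$ and $\lambda_c$ is $1+O(\|w_b\|^{-1}\log\|w_b\|)$.*

*The estimates are uniform in $c$.*

**Proof.** 1. Starting from an element of $\mathcal C_b$, follow $-X$ until $\sigma=-1$. This raises $f$ by at most $1/(2\mu\|u\|^2)<c_0-b$. We obtain the initial point of a run with $\varepsilon\asymp1/\|w_b\|$. By (12), $\sqrt c\,\|w_c\|\asymp1/\varepsilon$.

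Conversely, take an element of $\mathcal C_c$ for which $S=\sqrt c\,\|w\|$ is large. Follow $-X$ until $\sigma=-1$. Then follow $-Y$ and $-X$ alternately, each for unit time, until an iterate with $f\ge b$ appears.

Each piece so constructed is part of a run. By Proposition 1, at its initial point the cosine is $O(1/S)$ and $\|u\|\ge S/C$. The next backward step therefore raises $f$ by $O(S^{-2})$ and stays in $\Omega$. It raises $f$ by at least $1/(2L\|u\|^2)$, and $\|u\|$ decreases backwards. So the level $b$ is reached after finitely many steps, with $\|w_b\|\ge S/C$. This proves the assertion on the image. The backward steps are uniquely determined, which proves injectivity.

2. Put $m=Q\|g\|^2$ and $\Psi=2\langle f''u,g\rangle/m$. Since $mX=(\|g\|^2u,0)$ and $mY=(0,-Qg)$,

$$\frac{\operatorname{div}(mX)}m=\Psi=X\log\|g\|^2,\qquad\frac{\operatorname{div}(mY)}m=-\Psi=Y\log Q.\tag{18}$$

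We use Liouville's formula in the following form. When the flow of a field $Z$ carries one transversal hypersurface to another, it multiplies the flux measure of $mZ$ by $\exp\int m^{-1}\operatorname{div}(mZ)\,dt$.

On a hypersurface $\sigma=\text{const}$ the unsigned flux measures of $mX$ and $mY$ agree, because $X+Y$ is tangent to it. On $\{f=c\}$ the flux measure of $mX$ is

$$|\sigma|\,\|g\|\,dA\,du=\tfrac12\,d\lambda_c.$$

The crossings for which an iterate lies exactly on $\Sigma_b$ or $\Sigma_c$ are contained in countably many hypersurfaces, and we discard them. Elsewhere $\Pi_c$ is a local diffeomorphism. The logarithm of its Jacobian is the integral of $\Psi$ over the $X$-legs traversed, minus its integral over the $Y$-legs.

Say that a function has order $(i,j)$ if its derivatives of order $l$ in $x$ and $l'$ in $u$ are $O(\|x\|^{i-l}\|u\|^{j-l'})$ for all $l,l'\geq0$. By (H), the functions $g$, $f''$, $\|g\|^{-2}$, $Q^{-1}$ have the orders $(1,0)$, $(0,0)$, $(-2,0)$, $(0,-2)$. Hence $\Psi$ has order $(-1,-1)$, and applying $X$ or $Y$ lowers both indices by one. By (12), on the legs,

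$$\Psi=O(\varepsilon),\qquad X^2\Psi=O(\varepsilon^3),\qquad Y^2\Psi=O(\varepsilon^3).$$

Thus the two incomplete legs contribute $O(\varepsilon)$.

Let $D_k$ be the contribution of the complete step $k$, and apply the trapezoidal rule on both of its legs. The values at their common point cancel, so

$$D_k=\tfrac12\big(\Psi(x_k,u_k)-\Psi(x_{k+1},u_{k+1})\big)+O(\varepsilon^3).$$

By (13), all partial sums of the $D_k$ up to $k_1$ are $O(\eta)$.

For $k\ge k_1$ we integrate (18) exactly. With $m_k=m(x_k,u_k)$,

$$D_k=\log\frac{m_{k+1}}{m_k}+\log\frac{Q(x_k,u_k)}{Q(x_{k+1},u_k)}.$$

The last term is $O(\|x_{k+1}-x_k\|)$, and by (13) these terms add up to $O(\varepsilon)$.

It remains to control $m_k$. Let $H_k$ be the mean of $f''$ on $[x_k,x_{k+1}]$, so that $g_{k+1}-g_k=t_kH_ku_k$ and $t_k\langle H_ku_k,u_k\rangle=1$. From (4),

$$J_k:=\frac{\langle g_k,g_{k+1}\rangle}{t_k}=\|g_{k+1}\|^2\langle H_ku_k,u_{k+1}\rangle=\|g_k\|^2\langle H_ku_k,u_{k-1}\rangle .$$

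(For quadratics these are the error propagation formulas of [8].) Hence $J_k=m_k(1+O(\varepsilon))$, and

$$J_k-J_{k-1}=\|g_k\|^2\langle(H_k-H_{k-1})u_k,u_{k-1}\rangle=J_k\,O\big(\|x_{k+1}-x_k\|+\|x_k-x_{k-1}\|\big).$$

By (13), $\log(m_k/m_{k_1})=O(\varepsilon)$ for all $k\ge k_1$. The logarithm of the Jacobian is therefore $O(\eta)$, uniformly in $c$. ◇

Let $A(c)$ be the area of $\Sigma_c$, and put

$$I(c)=\|w_c\|\,A(c)^{1/(n-1)},\qquad B(c)=\int_{\Sigma_c}\det\big(f''(y)|_{T_y\Sigma_c}\big)^{-1/2}\,dA(y),$$

where $f''(y)$ is restricted as a quadratic form. Let $N(c)$ be the first index $k$ with $f_k<c$, the step that crosses the level $b$ being step $0$.

**Proposition 4.** *Assume that*

1. *(H) holds, $b\in(0,c_0)$ is fixed, and $R$ and $T$ are sufficiently large;*
2. *the crossing of the level $b$ is random, with $y_b$ uniform on $\Sigma_b$ and the direction of $w_b$ uniform in the tangent space;*
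3. *independently of these and of each other, $\sigma_b$ has density $2|\sigma|$ on $[-1,0)$, and $\log\|w_b\|$ is uniform on $[\log R,\log R+T]$.*

*Put $\delta=R^{-1}\log R+T^{-1}$. Then, uniformly for $0<c<b$,*

$$\mathbb E\,\Big(\frac{I(b)}{I(c)}\Big)^{n-1}=1+O(\delta).\tag{19}$$

*Moreover, with*

$$N_*(c)=2\|w_b\|^2\int_c^b\Big(\frac{A(b)}{B(s)}\Big)^{2/(n-1)}ds,$$

*we have for every $\theta\in(0,1)$*

$$\mathbb P\big(N(c)\le\theta N_*(c)\big)\le(1+O(\delta))\,\theta^{(n-1)/2}.\tag{20}$$

**Proof.** Let $d=n-1$, and let $\omega$ be the measure of the unit sphere of $\mathbb R^d$ (so $\omega=2$ if $d=1$). With respect to $\lambda_b$, the random crossing has density $\|w\|^{-d}/(\omega TA(b))$ on the set $D=\{R\le\|w\|\le Re^T\}$. By Lemma 2,

$$\{CR\le\sqrt c\,\|w\|\le Re^T/C\}\subset\Pi_c(D)\subset\{R/C\le\sqrt c\,\|w\|\le CRe^T\}.$$

Let $\varphi\ge0$ be continuous on the unit tangent bundle of $\Sigma_c$, and let $\bar\varphi$ be its mean for the uniform distribution. Change variables by $\Pi_c$, and then use polar coordinates in $w$:

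$$\begin{aligned}\mathbb E\Big[\frac{\|w_b\|^d}{\|w_c\|^d}\,\varphi\Big(y_c,\frac{w_c}{\|w_c\|}\Big)\Big]&=\frac{1+O(R^{-1}\log R)}{\omega TA(b)}\int_{\Pi_c(D)}\frac{\varphi}{\|w\|^{d}}\,d\lambda_c\\&=(1+O(\delta))\,\frac{A(c)}{A(b)}\,\bar\varphi .\end{aligned}\tag{21}$$

The choice $\varphi=1$ gives (19).

Now take $\varphi(y,e)=\langle f''(y)e,e\rangle^{-d/2}$. For a positive definite matrix $H$ on $\mathbb R^d$, the spherical mean of $\langle He,e\rangle^{-d/2}$ is $(\det H)^{-1/2}$, by the formula for the volume of an ellipsoid. Thus $A(c)\bar\varphi=B(c)$. Put

$$q_s=\langle f''(y_s)w_s,w_s\rangle,\qquad\kappa(s)=\Big(\frac{A(b)}{B(s)}\Big)^{2/d},\qquad Z_s=\frac{q_s}{\kappa(s)\|w_b\|^2}.$$

Then (21) says that $\mathbb EZ_s^{-d/2}=1+O(\delta)$, uniformly in $s$.

By (5) and (12), the step that crosses the level $s$ lowers $f$ by $(1+O(1/R))/(2q_s)$. Therefore

$$N(c)\ge\Big(1-\frac CR\Big)\int_c^b2q_s\,ds=\Big(1-\frac CR\Big)N_*(c)\int_c^bZ_s\,d\nu(s),$$

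where $\nu$ is the probability measure on $[c,b]$ proportional to $\kappa(s)\,ds$. Jensen's inequality for $z\mapsto z^{-d/2}$ gives $\mathbb E(N_*/N)^{d/2}\le1+O(\delta)$. Markov's inequality yields (20). ◇

**Remark 4.** The constant $2$ in $N_*$ cannot be increased in any dimension. If $f$ is radial, each run lies in a plane through $0$, and (16) gives $N(c)/N_*(c)\to1$ as $R\to\infty$ for fixed $c$. For general $f$ and $n\ge3$ we do not obtain an asymptotic formula for $N(c)$. In that case (6) gives its order of magnitude, and (20) bounds it from below.

## 6. Minimization of a norm

Under (H), a standard start in $\Omega$ keeps $\varepsilon_k$ bounded away from zero. We close with a convex problem outside (H) on which the standard algorithm enters the geodesic regime by itself. Here $A(c)^{1/(n-1)}$ is proportional to $c$, and the area law holds asymptotically along each sequence. Constants may now depend on $x_0$.

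**Proposition 5.** *Assume that*

1. *$f$ is a norm on $\mathbb R^n$ and is $C^\infty$ outside $0$;*
2. *$\langle f''(x)v,v\rangle>0$ whenever $x$ and $v$ are linearly independent;*
3. *the start is standard, and $g_0$ is not parallel to $x_0\ne0$.*

*Then the iteration does not stop, $\|u_k\|f_k$ has a finite positive limit, and*

$$\varepsilon_k\asymp k^{-1/2},\qquad f_k\asymp k^{-1/2}\qquad(k\ge1).$$

*For fixed $T$ and large $k$, the points $x_{k+j}/f_k$ with $0\le j\le T\sqrt k$ lie within $O(k^{-1/2})$ of a geodesic of $\{f=1\}$, which may depend on $k$.*

**Proof.** Put $K_k=f_k\|u_k\|^2+\langle x_k,u_k\rangle$. Euler's identity $\langle g,x\rangle=f$ gives $K_0=0$. If the $k$-th search line misses $0$, then $f$ is strictly convex on it, and (4) gives

$$K_{k+1}-K_k=\|u_k\|^2\big(t_k-(f_k-f_{k+1})\big)>0.\tag{22}$$

If the line passed through $0$, we would have $u_k=-x_k/f_k$ and hence $K_k=0$. The first line misses $0$ by assumption 3, so by induction every line does.

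Since $\|g\|\asymp1$, formula (4) gives $\|u_k\|^2\asymp k$ and $\varepsilon_k\asymp k^{-1/2}$. The iteration commutes with the scaling $(x,u)\mapsto(x/c,u)$. The point $(x_k/f_k,\,u_k/\|u_k\|)$ is within $O(\varepsilon_k)$ of the unit tangent bundle $U$ of $\{f=1\}$, and $Q>0$ near $U$. The proofs of Lemma 1 and Proposition 2 therefore apply for large $k$. This gives the assertion on geodesics.

On the first leg of step $k$, $Q\asymp\|u_k\|^2/f_k$, and $Q$ varies by a factor $1+O(\varepsilon_k)$. By (5),

$$t_k=2(f_k-f_{k+1})(1+O(\varepsilon_k)),\qquad\frac{f_k-f_{k+1}}{f_k}=O(\varepsilon_k^2).$$

Also $K_k=f_k\|u_k\|^2(1+O(\varepsilon_k))$. Substitution into (22) gives

$$\log(f_{k+1}K_{k+1})-\log(f_kK_k)=O(\varepsilon_k^3)=O(k^{-3/2}).$$

These increments are summable. Hence $f_kK_k$, and with it $f_k^2\|u_k\|^2$, has a finite positive limit. Since $\|u_k\|^2\asymp k$, we obtain $f_k\asymp k^{-1/2}$. ◇

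## References

[1] **Arnold V.I., Kozlov V.V. and Neishtadt A.I.**, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed., Springer, Berlin, 2006.

[2] **Bhaya A. and Kaszkurewicz E.**, *Control Perspectives on Numerical Algorithms and Matrix Problems*, SIAM, Philadelphia, 2006.

[3] **Das Gupta S., Freund R.M., Sun X.A. and Taylor A.**, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[4] **Fletcher R. and Reeves C.M.**, Function minimization by conjugate gradients, *Comput. J.*, **7** (1964), 149-154.

[5] **Gilbert J.C. and Nocedal J.**, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21-42.

[6] **Hairer E., Lubich C. and Wanner G.**, *Geometric Numerical Integration*, 2nd ed., Springer, Berlin, 2006.

[7] **Hajba T.**, Optimization methods modeled by second order differential equation, *Annales Univ. Sci. Budapest., Sect. Comp.*, **26** (2006), 145-158.

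[8] **Hestenes M.R. and Stiefel E.**, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards*, **49** (1952), 409-436.

[9] **Jarzynski C.**, Nonequilibrium equality for free energy differences, *Phys. Rev. Lett.*, **78** (1997), 2690-2693.

[10] **Powell M.J.D.**, Some convergence properties of the conjugate gradient method, *Math. Programming*, **11** (1976), 42-49.

[11] **Powell M.J.D.**, Restart procedures for the conjugate gradient method, *Math. Programming*, **12** (1977), 241-254.

[12] **Su W., Boyd S. and Candès E.J.**, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, *J. Mach. Learn. Res.*, **17** (153) (2016), 1-43.

[13] **Zoutendijk G.**, Nonlinear programming, computational methods, in: *Integer and Nonlinear Programming* (ed. J. Abadie), North-Holland, Amsterdam, 1970, 37-86.
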